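# Sample-Size Thresholds for the Existence of the Log-concave MLE in Phylogenetic Tree Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Billera–Holmes–Vogtmann tree space on $n$ taxa has dimension $n-2$ and consists of $(2n-3)!!$ orthants. In a Euclidean space of this dimension, the log-concave maximum likelihood estimator (MLE) needs $n-1$ observations in order to exist. In tree space it can fail to exist for larger samples, and the known sufficient condition does not say how the required sample size grows with $n$.

We show that far fewer than $n-1$ trees can suffice, because disagreement between topologies adds dimensions to the geodesic convex hull. Under the multispecies coalescent, order $\log n$ gene trees are necessary and sufficient, provided that the internal branches of the species tree have bounded length and those shorter than three coalescent units form connected groups of bounded size. When all internal branches are sufficiently long and of comparable length, we locate the threshold within a factor $1\pm\varepsilon$. We also give an exact almost-sure criterion for samples in an explicit convex neighborhood of a binary topology, and an open set of samples of size three for which the MLE exists. For exchangeable distributions whose root has a leaf child with probability at least of order $1/n$, including Kingman's coalescent, $O(n^3\log n)$ trees suffice.

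## 1 Introduction

A phylogenomic study produces one tree for each gene, and these trees usually disagree. They can be analyzed as a sample in the tree space of Billera, Holmes and Vogtmann (BHV) [3], where geodesics are unique and computable [16]. Takazawa and Sei [19] introduced the log-concave MLE on this space as a density estimator without tuning parameters. They later proved its consistency for a fixed number of taxa [20].

The first question about this estimator is whether it exists. For a sample from a density on $\mathbb R^p$, it exists almost surely if and only if the sample size $N$ is at least $p+1$ [5]. In tree space, the convex hull of a larger sample may have low-dimensional parts on which the likelihood blows up. Theorem 5 of [19] gives existence when, roughly, the hull has positive volume in every orthant that it enters. The direct way to ensure this is to observe $p+1$ trees of every possible topology, which takes more than $(2n-3)!!$ trees under the standard model for gene trees. The conclusion of [20] singles out both the conditions for existence and the treatment of many taxa as open problems. For parametric models, the analogous question is answered by a sample-size threshold, as in [4]. To our knowledge, no such threshold was known in tree space.

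In this paper we determine thresholds of this kind, and find that the branching of tree space often helps. If a sample displays all three resolutions of an edge, with the adjacent edges present, then the convex hull almost surely gains the coordinate direction of that edge. The same three trees can do this at many edges at once. This has the following consequences.

- For samples from densities on an explicit convex neighborhood of a binary topology, the MLE almost surely exists if and only if $N$ exceeds the number of edges with fewer than three observed resolutions (Theorem 4).
- Under the multispecies coalescent the threshold has order $\log n$, if internal branch lengths are bounded and short branches form connected groups of bounded size (Theorem 6).
- For long internal branches of comparable length, the threshold is asymptotically the root of an explicit equation (Theorem 7). For a common length $t\to\infty$ with $e^t=o(n)$, it is asymptotic to $3e^t\log(ne^{-t})$.

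A second mechanism gives a polynomial bound for exchangeable distributions, under a condition on the root that cannot be dropped (Theorem 9 and Example 10).

The closest geometric results concern hulls of three points. Lubiw, Maftuleac and Owen [13] found a three-dimensional triangle in a three-dimensional complex. Lin, Sturmfels, Tang and Yoshida [12] constructed triangles in tree space with at least half the ambient dimension. Lytchak and Petrunin [14] proved that nondegenerate triangles have full dimension for generic Riemannian metrics. We obtain full dimension on an open set of triples in every tree space with $n\ge4$ (Proposition 5). We also show that three random gene trees span a set of dimension linear in $n$ when internal branch lengths are bounded away from zero and infinity (Corollary 8). Coupon-collector bounds for gene trees appear in [21, 15], where the aim is to observe every edge of the species tree. Here it is the incorrect resolutions that must be collected.

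## 2 Preliminaries

### 2.1 Tree space

Let $n\ge4$ and $p=n-2$. A *cluster* is a subset of $[n]$ with between $2$ and $n-1$ elements. Two clusters are *compatible* if they are nested or disjoint. A point of $\mathcal T_n$ is a nonnegative vector $x=(x_f)$, indexed by clusters, whose support is pairwise compatible. We say that $x$ *contains* $f$ if $x_f>0$, and we identify internal edges with their clusters.

A *binary topology* $T$ is a set of $p$ compatible clusters. Its open and closed orthants are $O_T$ and $\bar O_T$. The measure $\nu$ is Lebesgue measure on each such orthant, and $u_f$ is the unit vector on the axis $f$. With its length metric, $\mathcal T_n$ is CAT(0) [3]. The geodesic from $x$ to $y$ is $\gamma_{x,y}:[0,1]\to\mathcal T_n$. We use five facts.

**(G1)** The trees supported on a given family of clusters form a convex subspace, since deleting the other coordinates is a 1-Lipschitz retraction. If the family splits into two mutually compatible parts, this subspace is a metric product. In particular, the $f$-coordinate is affine along a geodesic whose endpoints are compatible with $f$. In general it is convex, being the distance to the convex set $\{x_f=0\}$.

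**(G2)** Let $e\in T$ have children $A,B$, sibling $C$ and parent $D=A\cup B\cup C$. Its three *resolutions* are
$$e^0=e,\qquad e^1=A\cup C,\qquad e^2=B\cup C.$$
Let $\partial e$ be the nonempty set of those among $A,B,C,D$ that are clusters. A cluster compatible with $\partial e$ either is a resolution of $e$ or is compatible with all three. Hence the trees compatible with $\partial e$ form a convex product $\mathcal T_3\times\mathcal Y$, where $\mathcal T_3$ is the 3-spider with legs $e^0,e^1,e^2$. For $j=1,2$, an *$(e,j)$-witness* is a tree containing $\partial e\cup\{e^j\}$.

**(G3)** Let $\mathcal I(e)$ be the set of clusters incompatible with $e$, and put
$$\beta_e(x)=x_e-\|x_{\mathcal I(e)}\|_2 .$$
By (G1), $d(x,Mu_e)^2=\|x\|^2+M^2-2M\beta_e(x)$. Thus $-\beta_e(x)=\lim_{M\to\infty}(d(x,Mu_e)-M)$, and $\beta_e$ is continuous and concave. It is positive exactly on the trees containing $e$.

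**(G4)** The Fréchet mean $\mu$ of $X_1,\dots,X_N$ lies in their closed convex hull. Moreover, $\phi(\mu)\ge N^{-1}\sum_i\phi(X_i)$ for every real upper-semicontinuous concave function $\phi$ on that hull [18, Section 6]. So $\mu$ contains $e$ whenever $\sum_i\beta_e(X_i)>0$. Conditions of this type were introduced in [1].

**(G5)** For $z\in O_T$, let $\log_zy\in\mathbb R^T$ be the initial velocity of $\gamma_{z,y}$. By joint convexity of the distance, it is 1-Lipschitz in $y$ and jointly continuous in $(z,y)$. If $K$ is convex and contains $z$, then $K\cap O_T$ contains a simplex of the same dimension as
$$V_z(K)=\operatorname{span}\{\log_zy:y\in K\}.$$

### 2.2 Log-concave maximum likelihood estimator

As in [20], we consider the densities $e^\phi$ with respect to $\nu$ for which $\phi$ is concave, upper-semicontinuous and coercive. The MLE *exists* if $\sum_i\phi(X_i)$ attains its supremum over this class. It is then unique $\nu$-almost everywhere [19, Theorem 4]. Throughout, $K$ denotes the closed convex hull of the sample, which is compact.

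### 2.3 Multispecies coalescent

A species tree consists of a binary topology $S$ and internal branch lengths $t_e>0$ in coalescent units. The root branch $[n]$ has infinite length. We sample one lineage per species and realize the multispecies coalescent [17] as follows.

Give each $u\in S\cup\{[n]\}$ an independent Kingman coalescent $\Pi_u$ on $\mathbb N$ [11], in which every pair of blocks merges at rate one. Number the lineages entering $u$ in the order of their smallest taxa, and let them merge according to $\Pi_u$ for time $t_u$.

The resulting gene tree is a point of $\mathcal T_n$, with edge lengths in coalescent units. It has a density, because on each topology its coordinates are a surjective linear function of the coalescence times.

## 3 Discordance and the Existence of the MLE

### 3.1 Volume of the convex hull

Call $z$ *thick* if, for some binary topology $T$, we have $z\in K\cap\bar O_T$ and $\nu(K\cap O_T)>0$. The following lemma needs thickness at only finitely many points.

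**Lemma 1.**

(a) *If $\nu(K)=0$, the MLE does not exist.*

(b) *Partition the sample into groups, and let $\mu_{(i)}$ be the Fréchet mean of the group containing $X_i$. Suppose that, for some $\eta\in(0,1]$, all the points $z_i=\gamma_{\mu_{(i)},X_i}(\eta)$ are thick. Then the MLE exists. It is positive almost everywhere on $K$ and zero almost everywhere outside $K$.*

The proof is given in Appendix A. Two cases will be used repeatedly. With $\eta=1$, it suffices that every observation is thick. With one group and small $\eta$, it suffices that the sample mean lies in an open orthant $O_T$ with $\nu(K\cap O_T)>0$.

### 3.2 Edges that add a dimension

**Lemma 2.** *Fix $z\in O_T$. Let $Y_1,\dots,Y_m$ be independent trees with densities, and let $K'$ be the closed convex hull of $z,Y_1,\dots,Y_m$. Almost surely, the following hold.*

(a) *If $e\in T$ has witnesses of both types among the $Y_i$, then $u_e\in V_z(K')$.*

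(b) *Suppose that every edge of $T$ outside a set $J$ has witnesses of both types. Suppose also that the edges $e\in J$ can be assigned to distinct trees $Y_{i(e)}$ containing them. Then $\nu(K'\cap O_T)>0$.*

*Proof.* Condition on the topologies of the $Y_i$.

(a) Let $Y,Y'$ be the two witnesses, and put $\alpha=Y_{e^1}$ and $\alpha'=Y'_{e^2}$. The points $z,Y,Y'$ lie in the product of (G2), on three different legs. Therefore
$$\log_z\gamma_{Y,Y'}(s)=\bigl(-z_e-|(1-s)\alpha-s\alpha'|,\ g(s)\bigr),$$
where $g:[0,1]\to\mathbb R^{T\setminus\{e\}}$ is Lipschitz and does not depend on $\alpha$ or $\alpha'$.

Given all other edge lengths, $s_0=\alpha/(\alpha+\alpha')$ has a density. So $g$ is almost surely differentiable at $s_0$. The displayed curve lies in the linear space $V_z(K')$, and hence so do its two one-sided derivatives at $s_0$. Their difference is $2(\alpha+\alpha')u_e$.

(b) Consider the $J\times J$ matrix with entries $(\log_zY_{i(e)})_f$. By (G1), its $e$-th diagonal entry is $(Y_{i(e)})_e-z_e$, and no other entry depends on $(Y_{i(e)})_e$. The determinant is thus a polynomial in these $|J|$ variables, in which their product has coefficient one. It is almost surely nonzero. Hence $V_z(K')$ projects onto $\mathbb R^J$. By (a) it also contains $\mathbb R^{T\setminus J}$, so it equals $\mathbb R^T$. Now apply (G5). ∎

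For the converse we need regions in which an edge behaves like a coordinate on a single spider. Fix a binary topology $S$. For $e\in S$ and $\lambda>0$, define the convex set
$$U_{e,\lambda}=\{x:\beta_e(x)+\lambda\beta_g(x)>0\text{ for all }g\in\partial e\}.$$
Put $\Theta_e(x)=(x_{e^0},x_{e^1},x_{e^2})\in\mathcal T_3$.

**Lemma 3.**

(a) *A tree in $U_{e,\lambda}$ contains either $e$ or all of $\partial e$. The map $\Theta_e$ sends geodesics in $U_{e,\lambda}$ to constant-speed geodesics.*

(b) *Call $e\in S$ flat if all sample trees contain $e$, or if, for some $\lambda$, they all lie in $U_{e,\lambda}$ and some resolution of $e$ occurs in none of them. If at least $N$ edges are flat, then $\nu(K)=0$.*

*Proof.* (a) If $x_e=0$, then $\beta_e(x)\le0$, so $\beta_g(x)>0$ for all $g\in\partial e$. Near each of its points, a geodesic in $U_{e,\lambda}$ therefore lies in one of the products in (G1) and (G2). Its image is a local geodesic of the spider, hence a geodesic.

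(b) Let $J$ be the set of flat edges. For $e\in J$ of the first kind, put $\xi_e(x)=x_e$. For the second kind, let $\xi_e$ be the difference of the coordinates of the two remaining resolutions.

By (G1) and (G3), the conditions defining flatness hold on all of $K$. So each $\xi_e$ is affine along geodesics in $K$. It follows that $\xi=(\xi_e)_{e\in J}$ maps $K$ into the Euclidean convex hull of the $N$ points $\xi(X_i)$, which has dimension less than $|J|$.

If $K$ meets $O_T$, then $T$ contains exactly one resolution of each $e\in J$. These clusters are distinct, because $e$ is the only edge of $S$ incompatible with $e^1$ or $e^2$. Thus $\xi$ restricts on $O_T$ to a surjective linear map $\mathbb R^T\to\mathbb R^J$. Hence $K\cap O_T$ lies in a hyperplane. ∎

### 3.3 An exact criterion

Let $U_S=\bigcap_{e\in S}U_{e,1}$, a convex set containing $O_S$. Its binary trees arise from $S$ by replacing some pairwise nonadjacent edges with alternative resolutions, each shorter than all edges adjacent to it.

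**Theorem 4 (Exact criterion).** *Let $X_1,\dots,X_N$ be independent trees with densities vanishing outside $U_S$. Let $J$ be the set of edges of $S$ for which at most two of the three resolutions occur in the sample. Almost surely, the MLE exists if and only if $N>|J|$.*

*Proof.* Necessity follows from Lemmas 3(b) and 1(a).

For sufficiency, condition on the topologies and take $z=X_i$. Its topology consists of one resolution of each $e\in S$. By Lemma 3(a), for $y\in K$ the corresponding coordinate of $\log_zy$ is
$$\pm\|\Theta_ey\|-\|\Theta_ez\|,$$
with the plus sign when $\Theta_ey$ and $\Theta_ez$ lie on the same leg.

For $e\notin J$, choose $X_a,X_b$ on the other two legs at $e$. The coordinate of $s\mapsto\log_z\gamma_{X_a,X_b}(s)$ belonging to $g\in S$ is affine, apart from a possible corner at
$$s_g=\frac{\|\Theta_gX_a\|}{\|\Theta_gX_a\|+\|\Theta_gX_b\|}.$$
These numbers are almost surely distinct, and the coordinate belonging to $e$ does have a corner. As in Lemma 2(a), its direction lies in $V_z(K)$.

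Given $z$, the $J$-coordinates of the $N-1$ vectors $\log_zX_a$, $a\ne i$, have a joint density. These vectors therefore project onto a spanning set of $\mathbb R^J$ almost surely. So every $X_i$ is thick, and Lemma 1(b) applies. ∎

If all trees have topology $S$, Theorem 4 is the Euclidean condition $N\ge p+1$. Each edge with three observed resolutions lowers this requirement by one. Outside $U_S$, the smallest conceivable sample size is attained.

**Proposition 5 (Three trees).** *For every $n\ge4$, there is a nonempty open set of triples of binary trees for which $\nu(K)>0$ and the MLE exists. The MLE never exists for two trees.*

The proof, in Appendix A, uses a pair of caterpillar topologies as in [12].

## 4 Sample-Size Thresholds

In this section $X_1,\dots,X_N$ are independent and identically distributed, and logarithms are natural. The proofs of the theorems and the corollary are in Appendix B.

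### 4.1 Gene trees from the multispecies coalescent

Call an internal edge of the species tree *short* if $t_e<3$, and *long* otherwise.

**Theorem 6 (Logarithmic threshold).** *Fix an integer $k\ge0$ and a real number $b\ge3$. Consider species trees in which $t_e\le b$ for all $e\in S$, and every connected set of short edges has at most $k$ members. There is a constant $C=C(k,b)$ such that, as $n\to\infty$,*
$$\Pr(\text{the MLE exists})\longrightarrow
\begin{cases}0&\text{if }N\le5\log n,\\ 1&\text{if }N\ge C\log n.\end{cases}$$
*The convergence is uniform over these species trees and sample sizes.*

The short edges may be arbitrarily short, as in the anomaly zone of [6]. When there are no short edges, we can go further and identify the constant in the limit of long branches. Put
$$\delta_e=\tfrac13e^{-t_e},\qquad H(s)=2e^{-s}-e^{-2s}.$$
Since $H$ decreases from $1$ to $0$, there is a unique $N_*>0$ with
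$$N_*=\sum_{e\in S}H(N_*\delta_e).\tag{1}$$
The right-hand side approximates the expected number of edges that still lack an alternative resolution after $N_*$ genes.

**Theorem 7 (Location of the threshold).** *For every integer $R\ge1$ and every $\varepsilon\in(0,1)$, there is a constant $a_0$ with the following property. Consider species trees whose internal branch lengths all lie in $[a,Ra]$ for some $a\ge a_0$, where $a$ may depend on $n$. Uniformly over these trees, as $n\to\infty$,*
$$\Pr(\text{the MLE exists})\longrightarrow
\begin{cases}0&\text{if }N\le(1-\varepsilon)N_*,\\ 1&\text{if }N\ge(1+\varepsilon)N_*.\end{cases}$$

**Remark.** Suppose that all $t_e$ equal $t$, with $t\to\infty$. Then the threshold is sharp. If $e^t=o(n)$, equation (1) gives $N_*\sim3e^t\log(ne^{-t})$. If $e^t/n\to\infty$, it gives the Euclidean value $N_*\sim n$. In this regime, more discordance means that fewer genes are needed.

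**Corollary 8 (Random triangles).** *Fix $0<a\le b$, and suppose that all $t_e$ lie in $[a,b]$. There is a constant $c=c(a,b)>0$ such that, with probability tending to one, the convex hull of three gene trees contains a simplex of dimension at least $cn$.*

### 4.2 Exchangeable distributions

We turn to distributions with no preferred topology. Here the edge lengths may be arbitrary.

**Theorem 9 (Exchangeable trees).** *Let $P$ be a distribution on binary trees that is invariant under permutations of the taxa. Let $\pi$ be the probability that a child of the root is a leaf, and suppose that $\pi>0$. If $n$ exceeds an absolute constant and*
$$N\ge6n\log n\cdot\max\{n^2/2,\ n/\pi\},$$
*then the following holds with probability at least $1-2^{-n}$. The MLE exists, and it gives positive probability to a binary topology if and only if each cluster of that topology occurs somewhere in the sample.*

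Kingman's coalescent has $\pi=2/(n-1)$. The Gaussian-type density centered at the origin has uniform topologies, so $\pi=n/(2n-3)$. In both cases $3n^3\log n$ trees suffice. The fitted topologies are then the same as those supported by the clade-based distribution CCD0 of [2].

**Example 10.** The assumption on $\pi$ cannot be dropped. Let $n$ be even. Suppose that the root always divides the taxa into halves $\{A,A^c\}$, chosen uniformly. If $N=o\bigl(\binom{n}{n/2}^{1/2}\bigr)$, these divisions are pairwise distinct with probability tending to one.

Work in the convex subspace whose clusters have size at most $n/2$. There $A$ and $A^c$ are compatible with the same clusters. Project each pair of coordinates $(x_A,x_{A^c})$ orthogonally onto a ray in the quadrant, choosing the ray through the observed pair when there is one. This is a 1-Lipschitz retraction that fixes the sample.

Its image is convex, and it is $\nu$-null because every binary tree in the subspace contains such a pair. By Lemma 1(a), the MLE does not exist.

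## 5 Conclusion

In the settings studied here, existence of the log-concave MLE is governed by the conflicts among the observed clusters, and the number of topologies plays little role. For the species trees of Theorem 6, a fully nonparametric MLE in dimension $n-2$ exists from order $\log n$ observations.

These results concern existence only. They do not say that the estimator is accurate at such sample sizes, or that it can be computed efficiently. Theorem 7 identifies the constant only as the branches become long, and we do not know it for a fixed branch length. We have also not treated species trees with large connected groups of short edges, apart from the limiting case of Kingman's coalescent. For that case we do not claim that the exponent three is optimal.

## Appendix A. Proof of Results in Section 3

**Proof of Lemma 1.** (a) Closed neighborhoods of $K$ are convex. The uniform densities on them are log-concave, and their likelihood tends to infinity as the neighborhoods shrink.

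(b) We use the parametrization of [5, 19]. For $y\in\mathbb R^N$, let $h_y$ be the least upper-semicontinuous concave function with $h_y(X_i)\ge y_i$ for all $i$. It equals $-\infty$ outside $K$. On $K$,
$$\min_iy_i\le h_y\le\max_iy_i,\qquad |h_y-h_{y'}|\le\|y-y'\|_\infty .$$
Since $\nu(K)>0$, the function
$$\Lambda(y)=\bar y-\log\int e^{h_y}\,d\nu$$
is continuous. It is also invariant under adding a constant to all coordinates.

A log-density $\phi$ with finite values $y_i=\phi(X_i)$ dominates $h_y$, so its mean log-likelihood is at most $\Lambda(y)$. Conversely, the density proportional to $e^{h_y}$ has mean log-likelihood at least $\Lambda(y)$. It therefore suffices to show that $\Lambda$ attains its maximum on $\{\bar y=0\}$.

Let $\Delta=\max_iy_i-\min_iy_i$, and let $\bar y_{(i)}$ be the average of $y$ over the group of $X_i$. By (G4) and concavity,
$$h_y(z_i)\ge w_i:=(1-\eta)\bar y_{(i)}+\eta y_i .$$
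The linear map $y\mapsto w$ is injective and preserves the sum of the coordinates. Hence $\max_iw_i\ge c\Delta$ on $\{\bar y=0\}$, for some $c>0$ independent of $y$.

For each $i$, thickness provides a convex set $Q_i=K\cap\bar O_{T_i}$ of positive volume containing $z_i$. Shrink $Q_i$ toward $z_i$ by the factor $(1+\Delta)^{-1}$. On the resulting set, $h_y\ge h_y(z_i)-1$. Consequently
$$\Lambda(y)\le1-\log\min_i\nu(Q_i)+p\log(1+\Delta)-c\Delta .$$
This tends to $-\infty$ as $\Delta\to\infty$, so the maximum is attained. The last assertion follows from the form of $h_y$ and uniqueness. ∎

**Proof of Proposition 5.** The hull of two trees is a geodesic, which is $\nu$-null since $p\ge2$.

For three trees we use the following result of Owen and Provan [16]. Suppose that each cluster of $z$ is incompatible with some cluster of $y$, and conversely. Partition the two supports into nonempty blocks $\mathcal A_1,\dots,\mathcal A_r$ and $\mathcal B_1,\dots,\mathcal B_r$. Assume that:

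1. $\mathcal A_i$ is compatible with $\mathcal B_j$ for $i>j$;
2. the ratios $\|z_{\mathcal A_i}\|/\|y_{\mathcal B_i}\|$ are nondecreasing;
3. no pair of blocks has nontrivial partitions $\mathcal A_i=\mathcal C_1\sqcup\mathcal C_2$ and $\mathcal B_i=\mathcal D_1\sqcup\mathcal D_2$ such that $\mathcal C_2$ is compatible with $\mathcal D_1$ and $\|z_{\mathcal C_1}\|/\|y_{\mathcal D_1}\|<\|z_{\mathcal C_2}\|/\|y_{\mathcal D_2}\|$.

Then, for $e\in\mathcal A_i$,
$$(\log_zy)_e=-z_e\bigl(1+\|y_{\mathcal B_i}\|/\|z_{\mathcal A_i}\|\bigr).$$

For $1\le j\le p$, let $A_j=\{1,\dots,j+1\}$ and $B_j=\{2,\dots,j+2\}$. Then $A_i$ and $B_j$ are incompatible exactly when $i\le j$. Let $z$ have length $M$ on every $A_j$. Put $b_j=p+1-j$, and let $y(t)$ have lengths $(b_1,\dots,b_{p-1},t)$ on the $B_j$. Define $t_k>0$ by
$$t_k^2+\sum_{j=k}^{p-1}b_j^2=(p-k+1)b_k^2 .$$
Then $1=t_p\le t_k\le t_1$.

For the pair $z,y(t_k)$, take the index blocks $\{1\},\dots,\{k-1\},\{k,\dots,p\}$. Condition 1 is clear. Condition 2 holds because the ratios are $M/b_1,\dots,M/b_k$.

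In condition 3, compatibility forces the indices of $\mathcal D_1$ to be indices of $\mathcal C_1$ other than $p$. Thus $\|y_{\mathcal D_1}\|^2\le b_k^2|\mathcal C_1|$. The first ratio is therefore at least the ratio $M/b_k$ of the whole block, and the second is at most $M/b_k$. We obtain
$$v_k:=\log_zy(t_k)=-M\mathbf 1-(b_1,\dots,b_{k-1},b_k,\dots,b_k).$$
The vector $v_1$ is a nonzero multiple of $\mathbf 1$, and $v_k-v_{k-1}$ is the indicator of $\{k,\dots,p\}$. So $v_1,\dots,v_p$ form a basis.

Take $X_1=z$, $X_2=y(1)$ and $X_3=y(t_1)$, with $M>\|X_2\|+\|X_3\|$. Each $y(t_k)$ has the form $\gamma_{X_2,X_3}(s_k)$. So $K$ has positive volume in the orthant of $z$, and by (G4) the mean lies in that open orthant. Lemma 1(b) gives existence.

The conditions used are $\det(\log_{X_1}\gamma_{X_2,X_3}(s_k))_k\ne0$ and $\sum_i\beta_{A_j}(X_i)>0$ for all $j$. Both persist under small perturbations. ∎

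## Appendix B. Proof of Results in Section 4

### B.1 Lemmas on the coalescent

Let $Z_s$ be the number of blocks of Kingman's coalescent on $\mathbb N$, and let $\tau$ be the time at which it reaches one. The holding time at $j$ blocks is exponential with rate $\binom j2$, and the jump chain is independent of $Z$ [11]. We have
$$\mathbb E\tau=2,\qquad \Pr(\tau>s)\le3e^{-s},\qquad \mathbb EZ_s\le\frac1{1-e^{-s/2}},\qquad \Pr(Z_s>\kappa)\le C_\kappa e^{-\kappa s}\quad(\kappa\ge2).\tag{2}$$
The second bound follows from $\mathbb E\frac{Z_s-1}{Z_s+1}=e^{-s}$. The third follows from the inequality $m'\le-m(m-1)/2$ for $m=\mathbb EZ_s$. The fourth is an exponential Markov bound for the sum of the holding times at $j>\kappa$.

Write $\tau_u$ for the value of $\tau$ in $\Pi_u$. Call the branch $u$ *closed* if $\tau_u<t_u$, and *open* otherwise. The root and the leaves count as closed. A closed edge $u\in S$ belongs to the gene tree, with length at least $t_u-\tau_u$.

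For $e\in S$, let $Z^e_s$ count the lineages ancestral to the taxa of $e$, at time $s$ above the bottom of that branch. Let $\sigma_e$ be the time at which this count reaches one. A gene tree edge incompatible with $e$ lies above the top of the branch. Throughout its length it is one of at least two such lineages. Hence
$$\beta_e(X)\ge(t_e-\sigma_e)_+-\int_{t_e}^\infty Z_s^e\,\mathbf 1\{Z_s^e\ge2\}\,ds.\tag{3}$$

**Lemma 11.** *There is an absolute constant $c_0>0$ such that every long edge $e$ satisfies*
$$\Pr\Bigl(\sum_{i=1}^m\beta_e(X_i)\le0\Bigr)\le e^{-c_0m}.$$

*Proof.* The lineages counted by $Z^e$ always share a population, so $Z^e$ can be coupled below $Z$. By (3), $\beta_e(X)$ stochastically dominates
$$W=(3-\tau)_+-I,\qquad I=\int_3^\infty Z_s\mathbf 1\{Z_s\ge2\}\,ds .$$
Since $\mathbb E(3-\tau)_+=1+\int_3^\infty\Pr(Z_s\ge2)\,ds$, the bounds (2) give
$$\mathbb EW=1-\int_3^\infty\mathbb E(Z_s-1)\,ds\ge1+2\log(1-e^{-3/2})>0 .$$
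Given $Z_3=j$, the variable $I$ is a sum of independent exponentials with rates $i/2$, $1\le i<j$. Therefore
$$\mathbb E(e^{I/4}\mid Z_3=j)=\prod_{i<j}\frac{2i}{2i-1}\le j .$$
So $W$ has a positive mean and a finite moment generating function near zero. Chernoff's bound applies. ∎

Let $e\in S$, with $A,B,C,D$ as in (G2). Let $E_e$ be the event that these four branches are closed. For $j=1,2$, let $F_e^j$ be the event that both of the following occur:

- the elements $1$ and $2$ have not merged in $\Pi_e$ by time $t_e$;
- the first merger among $1,2,3$ in $\Pi_D$ joins the pair that forms $e^j$, when $A,B,C$ are numbered as three lineages entering $D$.

The events $F_e^1,F_e^2$ are disjoint and have probability $\delta_e$ each. On $E_e$, the gene tree contains $\partial e$, and it contains $e^j$ exactly when $F_e^j$ occurs. By independence of the jump chain,
$$\Pr(E_e\cap F_e^j)=\Pr(E_e)\,\delta_e.\tag{4}$$

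In the setting of Theorem 7, $\rho$ will denote quantities that depend only on $a$ and $R$ and tend to zero as $a\to\infty$. Put $\kappa=R+1$ and $\lambda=1/(4\kappa^2)$. Let $\mathcal N_e$ consist of the non-leaf branches among $A,B,C,e$ and the first $\kappa$ ancestors of $e$.

**Lemma 12.** *Suppose that all internal lengths lie in $[a,Ra]$. There is an event $G_e$, determined by $(\Pi_u)_{u\in\mathcal N_e}$, with $\Pr(G_e)\le\rho\delta_e$ and the following property. Outside $G_e$, the gene tree lies in $U_{e,\lambda}$, and for $j=1,2$ it contains $e^j$ only if $F_e^j$ occurs.*

*Proof.* Put $\omega=a/(16\kappa^3)$. Let $G_e$ be the union of three events:

1. $e$ is open and $E_e$ fails;
2. for some $g\in\{e\}\cup\partial e$, the process $\Pi_g$ has more than $\kappa$ blocks at time $t_g$;
3. $\sum_{u\in\mathcal N_e}\tau_u>t_e+\omega$.

By (2), the first has probability at most $36e^{-a}e^{-t_e}$. The second has probability at most $5C_\kappa e^{-\kappa a}\le5C_\kappa e^{-a}e^{-t_e}$. Each $\tau_u$ is stochastically smaller than $\log3$ plus a standard exponential. So the third has probability at most $C_R(1+a)^{\kappa+4}e^{-\omega}e^{-t_e}$. This proves the bound on $\Pr(G_e)$.

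Now suppose that $G_e$ fails. If the gene tree contains $e^1$ or $e^2$, then $e$ is open. Thus $E_e$ holds, and the corresponding $F_e^j$ occurs.

Since $t_e+\omega<\kappa a$, at most $R$ branches of $\mathcal N_e$ are open. Starting from any $g\in\{e\}\cup\partial e$ and moving upward, we therefore reach a closed branch within $\mathcal N_e$. Each open branch $u$ on the way has $t_u\le\tau_u$, so $\sigma_g\le t_e+\omega$. By (3) and the failure of the second event,
$$\beta_g\ge-\kappa(t_e+\omega-t_g)_+ .$$
In particular $\beta_e\ge-\kappa\omega$, and $\beta_g\ge-\kappa^2a$ for $g\in\partial e$. There are two cases.

- If $\tau_e\le t_e-a/2$, then $\beta_e\ge a/2$. Hence $\beta_e+\lambda\beta_g\ge a/4$ for all $g\in\partial e$.
- Otherwise, every $g\in\partial e$ has $\tau_g<a/2+\omega$. It is therefore closed, with $\beta_g>a/4$. Hence $\lambda\beta_g>\kappa\omega\ge-\beta_e$.

In both cases the tree lies in $U_{e,\lambda}$. ∎

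### B.2 Proof of Theorem 6

Let $\mathcal L$ be the set of long edges. Contracting the short edges of $S$ gives a tree that we call the *backbone*. Each of its internal vertices comprises at most $k+1$ nodes of $S$, so $|\mathcal L|\ge(n-1)/(k+1)-1$.

**Nonexistence.** Let $N\le5\log n$. A long edge is closed for all $N$ genes with probability at least
$$(1-3e^{-3})^{5\log n}\ge n^{-0.81},$$
and these events are independent across edges. With probability tending to one, more than $N$ edges are therefore common to the whole sample. Apply Lemmas 3(b) and 1(a).

**Patterns.** Contract one further edge $\ell\in\mathcal L$ of the backbone. The resulting vertex has children $A_1,\dots,A_r$, with $r\le2k+3$, and union $D$. Each of these sets is a long edge, a leaf or the root. A *pattern* is the set of clusters of a rooted binary tree on $A_1,\dots,A_r$, including those of $A_1,\dots,A_r,D$ that are clusters.

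There are at most $C_kn$ patterns. Every cluster compatible with $\mathcal L$ belongs to one. Moreover, let $T\supseteq\mathcal L$ be binary and let $e\in T$. Then each set $\partial e\cup\{e^j\}$, formed in $T$, is contained in a pattern. To see this, take $\ell=e$ if $e\in\mathcal L$. Otherwise take any long edge at the backbone vertex that $e$ resolves.

A gene tree contains a given pattern with probability at least some $\theta(k,b)>0$. Indeed, it suffices that:

- the branches $A_1,\dots,A_r,D$ are closed;
- no merger occurs in the at most $2k+1$ branches between them;
- $\Pi_D$ merges $r$ lineages in a prescribed order.

The branches in the second item carry at most $r$ lineages and have length at most $b$. So each requirement has probability bounded below, and independence gives the claim.

**Existence.** Split the sample into two halves of nearly equal size. Let $N\ge C\log n$, with $C=C(k,b)$ large. By Lemma 11 and a union bound, with probability tending to one each half has two properties. Its Fréchet mean contains $\mathcal L$, and every pattern is contained in one of its trees. We work on this event.

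Let $K_1$ be the closed convex hull of the first half. We claim that, almost surely, every $z\in K_1$ containing $\mathcal L$ is thick.

If $z$ is not binary, choose a cluster $f$ compatible with $z$ and absent from it. Some tree of the first half contains $f$. By (G1), moving slightly toward that tree adds $f$ and keeps all clusters of $z$. Repeating this step, we reach a point of $K_1\cap O_T$ for a binary topology $T$ containing the support of $z$.

Now condition on the first half. For each of the finitely many $T\supseteq\mathcal L$ with $K_1\cap O_T\ne\emptyset$, fix a point of this intersection. The second half is independent of this point and contains witnesses of both types for every edge of $T$. Lemma 2(b), with $J=\emptyset$, gives $\nu(K\cap O_T)>0$ almost surely. This proves the claim.

The same holds with the halves exchanged. For small $\eta$, each point $z_i$ in Lemma 1(b) contains $\mathcal L$ and lies in the hull of its own half. All these points are thick, so the MLE exists. ∎

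### B.3 Proof of Theorem 7 and Corollary 8

We begin with two observations.

First, fix any $M>0$. If $e^a\ge2M$, then
$$\sum_eH(M\delta_e\log n)\ge p\,n^{-1/2}>M\log n$$
for large $n$. So, by choosing $a_0$ large, we may assume that $N_*\ge M\log n$.

Second, each branch belongs to a bounded number of the sets $\mathcal N_e$. Suppose that $I_e$ is an indicator determined by the coalescents on $\mathcal N_e$, for all genes together. Then each $I_e$ is independent of all but boundedly many others, and
$$\operatorname{Var}\sum_eI_e\le C_R\,\mathbb E\sum_eI_e.\tag{5}$$

**Nonexistence.** Let $N\le(1-\varepsilon)N_*$. Let $I_e$ indicate that $G_e$ occurs for no gene and that at least one of $F_e^1,F_e^2$ occurs for no gene. By Lemma 12, $e$ is flat whenever $I_e=1$.

Consider two disjoint events, each of probability at most $q$. Their occurrences in $N$ independent trials are negatively correlated. So at least one of them is missed with probability at least
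$$1-\bigl(1-(1-q)^N\bigr)^2=H\bigl(-N\log(1-q)\bigr).$$
Apply this conditionally on the absence of $G_e$, with $q=\delta_e/(1-\Pr(G_e))$. Writing $s=N\delta_e$, we get
$$\mathbb EI_e\ge e^{-\rho s}H\bigl((1+\rho)s\bigr)\ge(1-\rho)H\bigl((1+3\rho)s\bigr).$$
The last inequality is immediate for $s\le1$. For $s\ge1$ it follows from $-H'/H\ge1/2$ on $[1,\infty)$.

For large $a_0$ we have $(1+3\rho)N\le N_*$ and $\rho\le\varepsilon/2$. Then (1) gives
$$\mathbb E\sum_eI_e\ge(1-\varepsilon/2)N_* .$$
By (5) and Chebyshev's inequality, at least $N$ edges are flat with probability tending to one. Apply Lemmas 3(b) and 1(a).

**Existence.** Let $N\ge(1+\varepsilon)N_*$. Set aside $\lceil\varepsilon N/8\rceil$ trees, and let $z$ be their Fréchet mean. For large $n$, the number $N_1$ of remaining trees is at least $(1+\varepsilon/2)N_*$.

Take $M$ large in the first observation. By Lemma 11 and (G4), both $z$ and the mean of the whole sample lie in $O_S$ with probability tending to one.

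Let $J$ be the set of edges for which one of the events $E_e\cap F_e^j$ occurs for none of the $N_1$ remaining genes. Every edge outside $J$ has witnesses of both types. By (2) and (4), the two events have a common probability $q\in[(1-\rho)\delta_e,\delta_e]$. Hence
$$\begin{aligned}
\Pr(e\in J)&=2(1-q)^{N_1}-(1-2q)^{N_1}\\
&\le H(N_1q)+N_1q^2(1-q)^{2N_1-2}\\
&\le(1+q)H(N_1q).
\end{aligned}$$
The last step uses $se^{-s}\le e^{-1}$ and $e^{-s}\le H(s)$.

For large $a_0$ we have $N_1q\ge N_*\delta_e$, so $\mathbb E|J|\le(1+\rho)N_*$. By (5), $|J|\le(1+\varepsilon/4)N_*$ with probability tending to one.

Each gene tree contains a given $e\in S$ with probability at least $1-3e^{-a}$. By Hoeffding's inequality and a union bound, again with $M$ large, every $e\in S$ occurs in at least
$$(1-\varepsilon/10)N_1\ge(1+\varepsilon/4)N_*$$
of the remaining trees, with probability tending to one.

The edges of $J$ can then be assigned greedily to distinct trees containing them. Lemma 2(b), applied conditionally on $z$, gives $\nu(K\cap O_S)>0$. Lemma 1(b) completes the proof. ∎

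**Proof of Corollary 8.** For $e\in S$, consider the event that $E_e$ holds for all three genes and that they contain $e^0$, $e^1$ and $e^2$ respectively. Since $\Pr(\tau<a)>0$, its probability is bounded below in terms of $a$ and $b$. It depends only on the branches at and adjacent to $e$. As in (5), it occurs for at least $cn$ edges with probability tending to one. By Lemma 2(a), each such edge has $u_e\in V_{X_1}(K)$. Now apply (G5). ∎

### B.4 Proof of Theorem 9

Let $\mathcal C$ be the set of clusters of size $2$ or $n-1$. Clusters of size two are called *cherries*, and every binary tree has one. By exchangeability, each $c\in\mathcal C$ occurs with probability at least
$$q=\min\{2/n^2,\ \pi/n\}.$$

**Lemma 13.** *Let $c\in\mathcal C$, and let $T$ be a binary topology containing $c$. Given that $X$ contains $c$, the expected number of other clusters that $X$ shares with $T$ is at most $1/2+O(1/n)$, uniformly in $P$, $c$ and $T$.*

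*Proof.* Condition also on the unlabeled shape of $X$. Distinct clusters of the same size in one tree are disjoint. We will use the estimate
$$\sum_{r=3}^{m-1}\frac{(m/r)^2}{\binom mr}=O(1/m).\tag{6}$$

Suppose that $|c|=n-1$, and put $m=n-1$. The labels inside $c$ are uniformly random, and each tree has at most $m/r$ clusters of size $r$. The expectation is at most $(m/2)^2/\binom m2$ plus the sum in (6).

Suppose that $|c|=2$. Put $m=n-2$, and let $k\le n/2$ be the number of cherries of the shape. The position of $c$ is uniform among these cherries, and the other labels are uniformly random. The contributions are as follows.

- Clusters strictly containing $c$ form a chain. They contribute at most $\sum_{r=1}^{m-1}\binom mr^{-1}=O(1/n)$.
- Clusters disjoint from $c$ with sizes $3,\dots,m-1$ contribute $O(1/n)$, by (6).
- The other cherries contribute at most $(k-1)(m/2)/\binom m2=(k-1)/(n-3)$.
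- The cluster $[n]\setminus c$ is present only if $c$ is a child of the root. For $n\ge5$ this has probability at most $1/k$, and it is impossible if $k=1$.

For $2\le k\le n/2$, convexity in $k$ gives $(k-1)/(n-3)+1/k\le1/2+O(1/n)$. ∎

For large $n$, it follows that with probability at least $q/3$ a tree contains $c$ and shares no other cluster with $T$. There are at most $n^2(2n)^n$ pairs $(c,T)$, and $Nq\ge6n\log n$. The probability that some pair has no such tree in the sample is therefore at most
$$n^2(2n)^ne^{-Nq/3}\le n^2(2/n)^n\le2^{-n}.$$
We assume from now on that every pair has one.

**The hull meets the axis of each $c\in\mathcal C$.** By (G1), the closed convex hull of the sample trees containing $c$ lies in a product $\mathbb R_{>0}\times\mathcal Y$. Choose a point $(\alpha,w)$ of this hull that minimizes $\|w\|$.

Suppose that $w\ne0$. Extend $\{c\}\cup\operatorname{supp}w$ to a binary topology $T$. Then some sample tree $(\alpha',w')$ containing $c$ has $w'$ and $w$ with disjoint supports. Coordinates are convex, so along the geodesic from $(\alpha,w)$ to this tree, the second component has squared norm at most
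$$(1-s)^2\|w\|^2+s^2\|w'\|^2 .$$
For small $s>0$ this is less than $\|w\|^2$, a contradiction.

Hence $K$ contains a positive multiple of $u_c$. It also contains the origin, which lies on the geodesic between the axes of two incompatible cherries.

**The hull meets the axis of every observed cluster.** Let $y\in K$ be incompatible with $c\in\mathcal C$. By (G1), the geodesic from $\alpha u_c$ to $y$ passes through a positive multiple of the tree obtained from $y$ by deleting all clusters incompatible with $c$.

Start from a sample tree containing $f$. Apply this operation successively for all $c\in\mathcal C$ compatible with $f$. The cluster $f$ survives. Any surviving cluster is compatible with all pairs inside $f$ and all pairs inside $[n]\setminus f$, so it equals one of these two sets. If $[n]\setminus f$ is a cluster, it is deleted by $c=[n]\setminus\{j\}$ for any $j\notin f$. Thus $K$ contains a positive multiple of $u_f$.

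**Conclusion.** If all clusters of a binary topology $T$ are observed, then $K\cap\bar O_T$ contains a $p$-dimensional simplex. Otherwise $K\cap O_T$ is empty, by (G1). In particular every observation is thick, and Lemma 1(b) gives both assertions of the theorem. ∎
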